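\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage[british]{babel}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\T}{\mathsf{T}}
\newcommand*{\F}{\mathsf{F}}
\newcommand*{\Y}{\mathcal{Y}}
\newcommand*{\ball}{\mathcal{B}}
\newcommand*{\sph}{\mathcal{S}}
\newcommand*{\reg}{\mathcal{C}}
\newcommand*{\ones}{\mathbf{1}}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\avg}[1]{\big\langle#1\big\rangle}

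\title{The Most Accurate Stencil of $2n+1$ Points\\ for Model-Based Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Powell's derivative-free methods start by sampling the centre of the trust region and the~$2n$ points where the coordinate axes meet its boundary.
    This paper proves that, among all choices of~$2n$ boundary points, this one yields the kernel model with the least mean squared error over the trust region, and that it is the only such choice up to rotation.
    The result holds in every dimension~$n \ge 4$ and at every noise level, for Gaussian, Mat\'ern, and inverse multiquadric kernels in explicit parameter ranges that widen with~$n$.
    The same set is optimal for minimum Frobenius norm interpolation of random quadratics, and it maximizes the interpolation determinant of every completely monotone kernel.
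    These results carry the universal optimality of the cross-polytope from energy minimization over to approximation.
\end{abstract}

\paragraph*{Mathematics Subject Classification (2020)} 90C56 $\cdot$ 41A05 $\cdot$ 62K05 $\cdot$ 65D12 $\cdot$ 52C35

\section{Introduction}

Suppose that we wish to solve
\begin{equation*}
    \min_{x \in \R^n} f(x)
\end{equation*}
and can observe only values of~$f$, possibly with noise.
Trust-region methods for derivative-free optimization (DFO) fit a model to a few such values and use it in place of~$f$ within a ball around the current point~\cite{CSV,LMW}.
In NEWUOA~\cite{Powell06}, BOBYQA~\cite{Powell09}, and COBYQA~\cite{Ragonneau}, the first model is the quadratic interpolant whose Hessian has the least Frobenius norm.
Other methods use kernel models, in the form of radial basis functions~\cite{WRS} or Gaussian processes~\cite{TuRBO,MRT}.
In either case, one would like to spend the evaluations where they make the model most accurate.

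This paper concerns Powell's default choice.
If the trust region has centre~$0$ and radius~$\Delta$, it is
\begin{equation*}
    \Y^\ast = \{0, \, \pm\Delta e_1, \, \dots, \, \pm\Delta e_n\},
\end{equation*}
where~$e_1, \dots, e_n$ are the coordinate vectors.
We show that~$\Y^\ast$ minimizes the mean squared error of the kernel model over the trust region, among all sets made of the centre and~$2n$ points of the boundary.
The precise statement is Theorem~\ref{thm:main}.
It involves no asymptotics and no unspecified constant, and the minimizer depends neither on the noise level nor on the kernel, within the class of Definition~\ref{def:regular}.

Our starting point is the work of Ragonneau and Zhang~\cite{RZ}, who sought a theoretical reason for Powell's choice.
They proved that the minimum Frobenius norm Lagrange polynomials of~$\Y^\ast$ are bounded by~$1$ in the Euclidean trust region, so that its constant of well-poisedness is as small as possible.
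However, this constant only enters upper bounds on the error, and other sets share its optimal value.
For instance, let~$\Delta = 1$ and take the origin together with the vertices~$u_1, \dots, u_{n+1}$ of an inscribed regular simplex.
The Lagrange polynomials are~$1 - \norm{x}^2$ and~$(n u_i^\T x + \norm{x}^2)/(n+1)$, which are also bounded by~$1$.
We therefore compare interpolation sets through the error itself.

Minimizing the integrated error of a kernel model is a classical problem in the design of computer experiments~\cite{SWMW}, where it is usually treated numerically.
Exact results on spheres are available for finite-dimensional regression models~\cite{DKSG}.
In DFO, attention has gone mainly to the gradient.
Wu, Kim, Garnett, and Gardner~\cite{WKGG} regard the minimization of the gradient error over all designs as intractable, and bound the minimum from above by means of finite differences.
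Central differences are minimax up to a factor polynomial in~$n$~\cite{LLZ}, and they belong to a family of estimators based on spherical designs~\cite{FPBS}.
Optimal sets of~$n+1$ points are known for a second-order error model when the Hessian is given and~$n$ is a power of two~\cite{LPKJ}.

The closest result to ours comes from discrete geometry.
Cohn and Kumar~\cite{CK}, building on work of Yudin~\cite{Yudin} and others, proved that the vertices of the cross-polytope are \emph{universally optimal}: they minimize~$\sum_{i \ne j} \psi(\norm{u_i - u_j}^2)$ among~$2n$ unit vectors for every completely monotone~$\psi$.
This energy is linear in the kernel matrix and can be bounded pair by pair.
The model error involves the inverse of that matrix, and so it needs a different argument.
We borrow from their work the idea of expanding the kernel at the inner products of the candidate.
We then control the inverse by applying the trace--rank inequality behind Welch's bound~\cite{Welch} to projections built from anticommuting matrices, a representation of inner products that goes back to Tsirelson~\cite{Tsirelson} (see also~\cite{PSVW}).

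The remainder of the paper has three parts.
Section~\ref{sec:accuracy} defines the models, the measures of accuracy, and the class of kernels.
Section~\ref{sec:main} develops the matrix inequalities, applies them to the gradient, the determinant, and Powell's quadratic models, and then proves the main theorem and lists what remains open.
Section~\ref{sec:conclusion} offers some closing comments.

\section{Accuracy of interpolation sets}
\label{sec:accuracy}

Throughout, $n \ge 2$, $N = 2n$, and~$\norm{\cdot}$ is the Euclidean norm.
We write~$\ball(\Delta)$ for the closed ball of radius~$\Delta > 0$ centred at the origin, and~$\sph(\Delta)$ for its boundary.

\begin{definition}[Stencil]
    A \emph{stencil} of radius~$\Delta$ is a set~$\Y = \{0, \Delta u_1, \dots, \Delta u_N\}$, where~$u_1, \dots, u_N$ are distinct unit vectors in~$\R^n$.
    It is a \emph{cross} if it is the image of~$\Y^\ast$ under an orthogonal matrix.
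\end{definition}

\subsection{Kernel models}

By a \emph{kernel} we mean a completely monotone function
\begin{equation}
    \label{eq:kernel}
    \psi(z) = \int_{[0,\infty)} e^{-sz} \dd\mu(s), \quad z \ge 0,
\end{equation}
where~$\mu$ is a finite positive measure that is not concentrated at~$0$.
These are exactly the nonconstant continuous functions for which~$\psi(\norm{x-y}^2)$ is a covariance in every dimension~\cite{Schoenberg}.

Let~$f$ be a centred Gaussian field with this covariance.
At each~$y \in \Y$, we observe~$f(y)$ plus independent centred Gaussian noise of variance~$\sigma^2 \ge 0$, and we collect the observations in a vector~$F$.
Set
\begin{equation*}
    \Psi = \big(\psi(\norm{y - y'}^2)\big)_{y, y' \in \Y} + \sigma^2 I
    \quad \text{and} \quad
    \kappa(x) = \big(\psi(\norm{x - y}^2)\big)_{y \in \Y}.
\end{equation*}
The matrix~$\Psi$ is positive definite, and the \emph{kernel model} is~$\hat f(x) = \kappa(x)^\T \Psi^{-1} F$.
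Being the conditional mean of~$f(x)$, it has the least mean squared error among all functions of the data, namely
\begin{equation*}
    \err_\Y(x) = \E\big(f(x) - \hat f(x)\big)^2 = \psi(0) - \kappa(x)^\T \Psi^{-1} \kappa(x).
\end{equation*}
This quantity also has a deterministic meaning.
If~$\sigma = 0$, then~$\hat f$ is the radial basis function interpolant, and~$\err_\Y(x)$ is its largest squared error at~$x$ over the unit ball of the native space of the kernel~\cite{Wendland}.

\subsection{Measures of accuracy}

\begin{definition}[Model error]
    Let~$\reg$ be~$\ball(\Delta)$ or~$\sph(\Delta)$.
    The \emph{model error}~$\mathcal{E}_\reg(\Y)$ is the mean of~$\err_\Y$ with respect to the uniform probability measure on~$\reg$.
\end{definition}

Two further criteria will be treated along the way.
The first is the gradient error
\begin{equation*}
    \mathcal{G}(\Y) = \E\norm{\nabla f(0) - \nabla \hat f(0)}^2,
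\end{equation*}
which is defined when~$\psi'(0)$ is finite, with~$\nabla f(0)$ understood in mean square.
The second is~$\mathcal{D}(\Y) = \det \Psi$, which is maximized in maximum entropy sampling~\cite{SW}.
All three criteria are invariant under orthogonal transformations of~$\Y$.

\subsection{Regular kernels}

Our result on the model error needs a condition on the rates of decay
\begin{equation*}
    \eta_j(z) = -z \, \psi^{(j+1)}(z) / \psi^{(j)}(z) > 0, \quad z > 0, \quad j \ge 1.
\end{equation*}

\begin{definition}[Regularity]
    \label{def:regular}
    The kernel~$\psi$ is \emph{regular} at radius~$\Delta$ if~$\eta_j$ is nondecreasing on~$(0, 4\Delta^2]$ for all~$j \ge 1$, and~$\eta_j(2\Delta^2) \le j + (n-1)/2$ for all~$j \ge 2$.
\end{definition}

The usual kernels are regular unless the trust region is large compared with their length scale.
We normalize that scale to~$1$ in the next statement.

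\begin{proposition}
    \label{prop:examples}
    The following kernels are regular at radius~$\Delta$.
    \begin{enumerate}
        \item The Gaussian kernel~$e^{-z/2}$, if~$\Delta^2 \le (n+3)/2$.
        \item The inverse multiquadric~$(1+z)^{-\beta}$ with~$0 < \beta \le (n-1)/2$, for every~$\Delta$.
        \item The Mat\'ern kernel~$\int_0^\infty e^{-sz - 1/(4s)} s^{-\nu-1} \dd s$ of order~$\nu \ge 1$, if~$\Delta \le (n-1)/\sqrt{2}$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    In the first two cases, $\eta_j(z)$ equals~$z/2$ and~$(\beta + j) z/(1+z)$, respectively.
    In the third, the substitution~$x = sz$ shows that~$\eta_j(z) = \E X$, where~$X > 0$ has density proportional to~$x^{j-\nu-1} e^{-x - z/(4x)}$.
    Increasing~$z$ multiplies this density by an increasing function of~$x$, and so it increases~$\E X$.
    Integration by parts gives~$\E X^2 = (j + 1 - \nu) \E X + z/4$.
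    Thus~$\eta_j(z)^2 \le j \eta_j(z) + z/4$, which implies~$\eta_j(z) \le j + \sqrt{z}/2$.
\end{proof}

\section{Optimality of Powell's set for the model error}
\label{sec:main}

We first express the three criteria through the inner products of the directions~$u_i$.
We then derive bounds that hold for every stencil and are equalities for a cross.

\subsection{Description of the criteria by Gram matrices}

Replacing~$\psi(z)$ with~$\psi(\Delta^2 z)$, we may assume in all arguments about kernels that~$\Delta = 1$.
Let~$U$ be the~$N \times n$ matrix with rows~$u_i^\T$, and let~$G = UU^\T$.
We denote the vector of ones by~$\ones$ and the entrywise product by~$\circ$.
We write a uniformly distributed point of~$\reg$ as~$r\theta$ with~$r \ge 0$ and~$\norm{\theta} = 1$, and denote the average over this point by~$\langle\cdot\rangle$.

Given the observation at the origin, the covariance of~$f(r\theta)$ and~$f(u_i)$ is~$K_r(\theta^\T u_i)$, where
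\begin{equation*}
    K_r(t) = \psi(1 + r^2 - 2rt) - \frac{\psi(r^2) \psi(1)}{\psi(0) + \sigma^2}.
\end{equation*}
Define~$B$ on~$[-1,1]$ by~$B(u^\T v) = \avg{K_r(\theta^\T u) K_r(\theta^\T v)}$ for unit vectors~$u$ and~$v$, and put
\begin{equation*}
    C = \big(K_1(u_i^\T u_j)\big)_{i,j} + \sigma^2 I, \qquad M = \big(B(u_i^\T u_j)\big)_{i,j}.
\end{equation*}
The gradient~$\nabla f(0)$ is independent of the observation at the origin, and its covariance with~$f(u_i)$ is~$-2\psi'(1) u_i$.
Conditioning on that observation first, we obtain
\begin{equation}
    \label{eq:criteria}
    \begin{aligned}
        \mathcal{E}_\reg(\Y) &= \avg{\psi(0) - \psi(r^2)^2/(\psi(0) + \sigma^2)} - \tr(C^{-1} M),\\
        \mathcal{G}(\Y) &= -2n\psi'(0) - 4\psi'(1)^2 \tr(C^{-1} G),\\
        \mathcal{D}(\Y) &= (\psi(0) + \sigma^2) \det C.
    \end{aligned}
\end{equation}

\subsection{Accuracy of the stencils}

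\subsubsection{Expansion of the covariances}

Distinct directions of a cross have inner product~$0$ or~$-1$.
This suggests the following expansions, in which every term with~$k \ge 1$ vanishes at both values.

\begin{lemma}
    \label{lem:expansion}
    There are numbers~$p$, $q$ and positive summable sequences~$(p_k)$, $(q_k)$ such that
    \begin{equation}
        \label{eq:expansion}
        K_1(t) = p + t \sum_{k \ge 0} p_k \Big(\frac{1+t}{2}\Big)^k, \qquad
        B(t) = q + t \sum_{k \ge 0} q_k \Big(\frac{1+t}{2}\Big)^k
    \end{equation}
    on~$[-1,1]$.
    Moreover, $K_r(0) \ge r^2 p \ge 0$ for~$0 \le r \le 1$.
    If~$\psi$ is regular, then~$q_k/p_k$ is nonincreasing for~$k \ge 1$.
\end{lemma}

\begin{proof}
    Let~$w = (1+t)/2$.
    Since~$2 - 2t = 4 - 4w$, formula~\eqref{eq:kernel} gives~$K_1(t) = K_1(-1) + \sum_{j \ge 1} c_j w^j$, with~$c_j = 4^j \abs{\psi^{(j)}(4)}/j! > 0$.

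    To expand~$B$, recall that the mean of~$e^{\theta^\T x}$ over the unit sphere is~$\Phi_n(\norm{x}^2/4)$, where~$\Phi_n(z) = \sum_{l \ge 0} z^l/(l! \, (n/2)_l)$ and~$(\cdot)_l$ is the rising factorial.
    We have~$\Phi_n^{(j)} = \Phi_{n+2j}/(n/2)_j$.
    The density of~$\theta_1$ is proportional to~$(1-t^2)^{(n-3)/2}$, and~$\langle (1-\theta_1^2)^j \rangle = (\frac{n-1}{2})_j/(\frac{n}{2})_j$.
    Hence
    \begin{equation*}
        \Phi_n^{(j)}(\lambda^2/4) = \avg{(1 - \theta_1^2)^j e^{\lambda\theta_1}} \big/ \big(\tfrac{n-1}{2}\big)_j, \quad \lambda \in \R.
    \end{equation*}
    If~$u^\T v = t$ and~$\lambda, \lambda' \ge 0$, then~$\norm{\lambda u + \lambda' v}^2/4 = (\lambda - \lambda')^2/4 + \lambda\lambda' w$.
    The Taylor series of~$\Phi_n$ therefore yields
    \begin{equation*}
        \avg{e^{\lambda\theta^\T u} e^{\lambda'\theta^\T v}}
        = \sum_{j \ge 0} \frac{\avg{(1 - \theta_1^2)^j (\lambda\lambda')^j e^{\lambda\theta_1} e^{-\lambda'\theta_1}}}{j! \, (\frac{n-1}{2})_j} \, w^j.
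    \end{equation*}
    For fixed~$r$, the function~$K_r$ is a constant plus a positive mixture of the exponentials~$e^{2srt}$, and the constant contributes to~$B$ only terms independent of~$t$.
    By Tonelli's theorem, $B(t) = B(-1) + \sum_{j \ge 1} \beta_j w^j$ with
    \begin{equation}
        \label{eq:beta}
        \beta_j = \frac{\avg{(1 - \theta_1^2)^j K_r^{(j)}(\theta_1) K_r^{(j)}(-\theta_1)}}{j! \, (\frac{n-1}{2})_j} > 0.
    \end{equation}
    As~$w^j = 2^{-j} + t \sum_{k=0}^{j-1} 2^{k-j} w^k$, we obtain~\eqref{eq:expansion} with
    \begin{equation}
        \label{eq:pq}
        p_k = \sum_{j > k} 2^{k-j} c_j, \qquad q_k = \sum_{j > k} 2^{k-j} \beta_j.
    \end{equation}

    Next, $p = K_1(0)$, and
    \begin{equation*}
        (\psi(0) + \sigma^2) K_r(0) = \sigma^2 \psi(1 + r^2) + \iint_{s < s'} \big(e^{-sr^2} - e^{-s'r^2}\big)\big(e^{-s} - e^{-s'}\big) \dd\mu(s) \dd\mu(s').
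    \end{equation*}
    Here~$\psi(1 + r^2) \ge r^2 \psi(2)$ and~$e^{-sr^2} - e^{-s'r^2} = r^2 \int_s^{s'} e^{-xr^2} \dd x \ge r^2 (e^{-s} - e^{-s'})$.
    This proves~$K_r(0) \ge r^2 p \ge 0$.

    Finally, let~$\psi$ be regular.
    For~$\abs{t} < 1$, put~$z(t) = 1 + r^2 - 2rt$, so that~$z(t) \ge 2r(1-t)$.
    Since~$K_r^{(j)}(t) = (2r)^j \abs{\psi^{(j)}(z(t))}$ for~$j \ge 1$, we have
    \begin{equation*}
        (1 - t) K_r^{(j+1)}(t) \le \eta_j(z(t)) \, K_r^{(j)}(t).
    \end{equation*}
    One of~$z(t)$ and~$z(-t)$ is at most~$2$, and the other is at most~$4$.
    For~$j \ge 2$, it follows from~\eqref{eq:beta} that
    \begin{equation*}
        \frac{\beta_{j+1}}{\beta_j} \le \frac{\eta_j(2) \, \eta_j(4)}{(j+1)(j + \frac{n-1}{2})} \le \frac{\eta_j(4)}{j+1} = \frac{c_{j+1}}{c_j}.
    \end{equation*}
    Thus~$\beta_j/c_j$ is nonincreasing for~$j \ge 2$.
    By~\eqref{eq:pq}, $q_k/p_k$ is the average of~$\beta_j/c_j$ over~$j > k$ with weights~$2^{-j} c_j$, and so it is nonincreasing for~$k \ge 1$.
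\end{proof}

Define the~$N \times N$ matrices
\begin{equation*}
    \Omega_k = \Big( \big(\tfrac{1}{2} + \tfrac{1}{2} u_i^\T u_j\big)^k \Big)_{i,j}
    \quad \text{and} \quad
    H_k = G \circ \Omega_k,
\end{equation*}
with~$\Omega_0 = \ones\ones^\T$.
They have unit diagonal and are positive semidefinite by the Schur product theorem.
As the~$u_i$ are distinct, both tend to~$I$ when~$k \to \infty$, and we set~$\Omega_\infty = H_\infty = I$.
Lemma~\ref{lem:expansion} gives
\begin{equation}
    \label{eq:split}
    \begin{aligned}
        C &= p \ones\ones^\T + C_0, &\quad C_0 &= p_0 G + H, &\quad H &= \sigma^2 I + \sum_{k \ge 1} p_k H_k,\\
        M &= q \ones\ones^\T + M_0, &\quad M_0 &= q_0 G + M_1, &\quad M_1 &= \sum_{k \ge 1} q_k H_k.
    \end{aligned}
\end{equation}
Since~$H_k \to I$ and~$p_k > 0$, every tail of the series for~$H$ is positive definite.
We also set
\begin{equation*}
    d = \sigma^2 + \sum_{k \ge 1} p_k, \qquad b = \sum_{k \ge 1} q_k.
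\end{equation*}
None of the scalar coefficients depends on the stencil.
For a cross, $H_k = I$ for all~$k \ge 1$, so that
\begin{equation}
    \label{eq:cross}
    H = dI, \qquad M_1 = bI, \qquad U^\T U = 2I, \qquad U^\T \ones = 0.
\end{equation}

\subsubsection{Bounds for the inverse covariance}

All our bounds stem from the next inequality.

\begin{lemma}
    \label{lem:key}
    For~$0 \le k \le \infty$ and any two matrices~$Z$ and~$W$ of the same size with~$N$ rows,
    \begin{equation}
        \label{eq:key}
        \tr\big(W^\T (ZZ^\T \circ \Omega_k) W\big) \ge \frac{1}{N} \big(\tr W^\T Z\big)^2.
    \end{equation}
    Consequently, let~$A$ be positive semidefinite, and let~$\lambda_k \ge 0$, for~$0 \le k \le \infty$, have finite sum~$\lambda$.
    If~$R = \sum_k \lambda_k A \circ \Omega_k$ is positive definite, then
    \begin{equation}
        \label{eq:key-inverse}
        \tr(R^{-1} A) \le N/\lambda.
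    \end{equation}
\end{lemma}

\begin{proof}
    Let~$D = 2^n$, and define the~$D \times D$ matrices
    \begin{equation*}
        \gamma_a = \begin{pmatrix} 1 & 0 \\ 0 & -1 \end{pmatrix}^{\otimes (a-1)} \otimes \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix} \otimes \begin{pmatrix} 1 & 0 \\ 0 & 1 \end{pmatrix}^{\otimes (n-a)}, \quad 1 \le a \le n.
    \end{equation*}
    They are symmetric and traceless, they anticommute, and their squares equal~$I$.
    Thus~$\gamma(u) = \sum_a (e_a^\T u) \gamma_a$ satisfies~$\gamma(u)^2 = \norm{u}^2 I$ and~$\tr(\gamma(u)\gamma(v)) = D u^\T v$.
    It follows that~$\Pi_i = (I + \gamma(u_i))/2$ is an orthogonal projection of rank~$D/2$, and that~$\tr(\Pi_i \Pi_j) = (D/2) (\Omega_1)_{ij}$.

    Let~$z_i^\T$ and~$w_i^\T$ be the rows of~$Z$ and~$W$.
    For finite~$k$, put~$\omega = (D/2)^k$ and
    \begin{equation*}
        T = \sum_{i=1}^N w_i z_i^\T \otimes \Pi_i^{\otimes k}.
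    \end{equation*}
    Then
    \begin{equation*}
        \rank T \le N\omega, \qquad \tr T = \omega \tr W^\T Z, \qquad \norm{T}_\F^2 = \omega \sum_{i,j} (w_i^\T w_j)(z_i^\T z_j)(\Omega_k)_{ij}.
    \end{equation*}
    Every real square matrix satisfies~$(\tr T)^2 \le \rank(T) \norm{T}_\F^2$, because~$\abs{\tr T}$ is at most the sum of the singular values.
    This proves~\eqref{eq:key} for finite~$k$, and the case~$k = \infty$ follows by taking the limit.

    For~\eqref{eq:key-inverse}, write~$A = ZZ^\T$ and take~$W = R^{-1} Z$.
    The number~$\tau = \tr(R^{-1} A)$ equals both~$\tr(W^\T R W)$ and~$\tr W^\T Z$.
    Hence~\eqref{eq:key} gives~$\tau \ge \lambda \tau^2/N$.
\end{proof}

We draw three consequences, one for each part of~$M$ in~\eqref{eq:split}.

\begin{lemma}
    \label{lem:bounds}
    The following statements hold for every stencil.
    \begin{enumerate}
        \item[(a)] The matrix~$J = U^\T H^{-1} U$ satisfies~$\tr J \le N/d$, with equality only for a cross.
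        \item[(b)] We have~$z^\T H_k z \ge (\ones^\T z)^2/N$ for all~$z \in \R^N$ and~$1 \le k \le \infty$. In particular, $\xi = \ones^\T C_0^{-1} \ones$ satisfies~$\xi \le N/d$.
        \item[(c)] If~$\psi$ is regular, then~$\tr(H^{-1} M_1) \le Nb/d$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    The bound in~(a) is~\eqref{eq:key-inverse} with~$A = G$ and~$R = H$.
    If it is attained, then~\eqref{eq:key} is an equality for~$Z = U$, $W = H^{-1} U$, and every finite~$k \ge 1$, because~$p_k > 0$.
    Letting~$k \to \infty$ gives~$\norm{W}_\F^2 \norm{U}_\F^2 = (\tr W^\T U)^2$, so~$W$ is a nonzero multiple of~$U$.
    Equality for~$k = 1$ now reads
    \begin{equation*}
        \sum_{i \ne j} (u_i^\T u_j)^2 (1 + u_i^\T u_j) = 0.
    \end{equation*}
    The~$2n$ directions are therefore pairwise orthogonal or opposite, and the stencil is a cross.

    We prove~(b) by induction, using~$H_{k+1} = (H_k + G \circ H_k)/2$.
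    For~$k = 1$,
    \begin{equation*}
        z^\T H_1 z \ge \frac{1}{2} z^\T (G \circ G) z = \frac{1}{2} \Big\lVert \sum_i z_i u_i u_i^\T \Big\rVert_\F^2 \ge \frac{(\ones^\T z)^2}{2n},
    \end{equation*}
    since the matrix inside the norm has order~$n$ and trace~$\ones^\T z$.
    For the induction step, \eqref{eq:key} with~$Z = U$ and~$W = \diag(z) U$ gives~$z^\T (G \circ H_k) z \ge (\ones^\T z)^2/N$.
    The case~$k = \infty$ is a limit.
    Taking~$z = C_0^{-1} \ones$, we find~$\xi = z^\T C_0 z \ge z^\T H z \ge d\xi^2/N$.

    For~(c), fix~$l \ge 1$ and put~$A_l = \sum_{k=1}^l p_k H_k$, $d_l = \sum_{k=1}^l p_k$, and~$R = H - A_l$.
    The matrix~$R$ is positive definite, and for each~$k \le l$ it can be written as
    \begin{equation*}
        R = \sigma^2 H_k \circ \Omega_\infty + \sum_{j > l} p_j H_k \circ \Omega_{j-k}.
    \end{equation*}
    By~\eqref{eq:key-inverse}, $\tr(R^{-1} H_k) \le N/(d - d_l)$.
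    The eigenvalues~$x_1, \dots, x_N \ge 0$ of~$R^{-1} A_l$ thus have mean at most~$d_l/(d - d_l)$.
    Since~$x/(1+x)$ is increasing and concave for~$x \ge 0$,
    \begin{equation}
        \label{eq:truncation}
        \tr(H^{-1} A_l) = \sum_{i=1}^N \frac{x_i}{1 + x_i} \le \frac{N d_l}{d}.
    \end{equation}
    By Lemma~\ref{lem:expansion}, the ratios~$\rho_k = q_k/p_k$, for~$k \ge 1$, decrease to a limit~$\rho_\infty \ge 0$.
    Summation by parts gives
    \begin{equation*}
        M_1 = \sum_{l \ge 1} (\rho_l - \rho_{l+1}) A_l + \rho_\infty \lim_{l \to \infty} A_l,
    \end{equation*}
    and~$b$ is the same nonnegative combination of the numbers~$d_l$.
    Hence~(c) follows from~\eqref{eq:truncation}.
\end{proof}

\subsubsection{Cases that need no regularity}

Parts~(a) and~(b) already settle two of the criteria for all kernels.

\begin{proposition}
    \label{prop:universal}
    For every kernel~\eqref{eq:kernel}, every~$\sigma \ge 0$, and every stencil~$\Y$ of radius~$\Delta$, we have~$\mathcal{D}(\Y) \le \mathcal{D}(\Y^\ast)$.
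    If~$\psi'(0)$ is finite, then also
    \begin{equation}
        \label{eq:gradient}
        \mathcal{G}(\Y) \ge \mathcal{G}(\Y^\ast) = -2n\psi'(0) - \frac{8n\Delta^2 \psi'(\Delta^2)^2}{\psi(0) - \psi(4\Delta^2) + \sigma^2}.
    \end{equation}
    Both inequalities are strict unless~$\Y$ is a cross.
\end{proposition}

\begin{proof}
    The matrix determinant lemma, the identity~$\tr H = Nd$, the arithmetic--geometric mean inequality, and Lemma~\ref{lem:bounds} give
    \begin{equation*}
        \det C = (1 + p\xi) \det(I + p_0 J) \det H \le (1 + Np/d)(1 + 2p_0/d)^n d^N.
    \end{equation*}
    Similarly, the Woodbury formula and the concavity of the increasing function~$x/(1 + p_0 x)$ give
    \begin{equation*}
        \tr(C^{-1} G) \le \tr(C_0^{-1} G) = \tr\big(J (I + p_0 J)^{-1}\big) \le \frac{N}{2p_0 + d}.
    \end{equation*}
    By~\eqref{eq:cross}, a cross attains both bounds.
    Conversely, attaining either one requires~$\tr J = N/d$.
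    We conclude by~\eqref{eq:criteria}, noting that~$2p_0 + d = K_1(1) - K_1(-1) + \sigma^2 = \psi(0) - \psi(4) + \sigma^2$ and undoing the scaling.
\end{proof}

The matrices~$\gamma(u)$ also yield the best sets for Powell's own models, for every cardinality in the range studied in~\cite{RZ}.
As there, a set is called \emph{poised} if all data on it have a unique quadratic interpolant whose Hessian has minimal Frobenius norm.

\begin{proposition}
    \label{prop:mfn}
    Let~$n + 2 \le m \le 2n + 1$, and let~$\Y$ be a poised set made of the origin and~$m - 1$ points of~$\sph(\Delta)$.
    Let~$f$ be a quadratic whose Hessian~$A$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product, and let~$Q$ be its minimum Frobenius norm interpolant on~$\Y$.
    For every~$r > 0$, the mean of~$\E(f - Q)^2$ over~$\sph(r)$ is at least
    \begin{equation}
        \label{eq:mfn}
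        \frac{r^2 \Delta^2}{4n} (2n + 1 - m) + \frac{r^4}{2n(n+2)} \Big( \frac{(n+1)(n+2)}{2} - m \Big).
    \end{equation}
    Equality holds if the nonzero points are the vertices of~$m - n - 1$ regular simplices that are centred at the origin and span mutually orthogonal subspaces.
    For~$m = 2n + 1$, this configuration is a cross, and the bound holds for all poised sets of~$m$ points containing the origin.
\end{proposition}

\begin{proof}
    Write~$f(x) - Q(x) = g^\T x + x^\T E x/2$.
    The mean of its square over~$\sph(r)$ is
    \begin{equation}
        \label{eq:mfn-mean}
        \frac{r^2}{n} \norm{g}^2 + \frac{r^4}{4n(n+2)} \big( 2\norm{E}_\F^2 + (\tr E)^2 \big).
    \end{equation}
    Let~$\mathcal{Z}$ be the space of Hessians of the quadratics that vanish on~$\Y$.
    Poisedness gives~$\dim \mathcal{Z} = (n+1)(n+2)/2 - m$, and minimality means that~$E$ is the orthogonal projection of~$A$ onto~$\mathcal{Z}$.
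    Hence~$\E\norm{E}_\F^2 = \dim \mathcal{Z}$, wherever the points lie.
    This proves the bound for~$m = 2n + 1$.

    Now denote the nonzero points by~$\Delta u_i$.
    The interpolant is linear in the data and reproduces affine functions.
    Therefore~$\nabla Q(0) = \Delta^{-1} \sum_i (f(\Delta u_i) - f(0)) w_i$ for some vectors~$w_i$ with~$\sum_i w_i u_i^\T = I$.
    Thus~$g = -(\Delta/2) \sum_i (u_i^\T A u_i) w_i$, and
    \begin{equation*}
        \frac{4}{\Delta^2} \E\norm{g}^2 = \sum_{i,j} (w_i^\T w_j)(u_i^\T u_j)^2 = \frac{\norm{X}_\F^2}{D},
        \quad \text{where} \quad X = \sum_i w_i u_i^\T \otimes \gamma(u_i).
    \end{equation*}
    The matrices~$I \pm X = \sum_i w_i u_i^\T \otimes (I \pm \gamma(u_i))$ have order~$nD$ and rank at most~$(m-1)D/2$.
    So~$X$ has at least~$(2n + 1 - m)D$ eigenvalues equal to~$\pm 1$, counted with multiplicity.
    Schur's inequality gives~$\norm{X}_\F^2 \ge (2n + 1 - m)D$, and~\eqref{eq:mfn} follows.

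    Consider finally a union of simplices as in the statement, and let~$x_a$ be the projection of~$x$ onto the span of the~$a$th simplex.
    The dimensions of these spans add up to~$n$.
    All data have a unique interpolant of the form~$c + v^\T x + \sum_a c_a \norm{x_a}^2$.
    Summing over the vertices of one simplex shows that each matrix in~$\mathcal{Z}$ has zero trace on the span of that simplex.
    The Hessian of this interpolant is therefore orthogonal to~$\mathcal{Z}$, so the set is poised and the interpolant is~$Q$.
    For the same reason, $\tr E = 0$.
    A simplex of dimension~$l$ has~$w_i = l u_i/(l+1)$, and it contributes
    \begin{equation*}
        \frac{l^2}{(l+1)^2} \sum_{i,j} (u_i^\T u_j)^3 = \frac{l^2}{l+1} \Big(1 - \frac{1}{l^2}\Big) = l - 1
    \end{equation*}
    to~$4\Delta^{-2} \E\norm{g}^2$.
    These contributions add up to~$2n + 1 - m$, as required.
\end{proof}

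For~$m \le 2n$, Powell uses a subset of~$\Y^\ast$ that omits~$-\Delta e_n$.
The quadratic~$x_n^2 - \Delta x_n$ vanishes on that subset, so that~$\E(\tr E)^2 > 0$ in~\eqref{eq:mfn-mean}.
Hence Powell's construction attains~\eqref{eq:mfn} precisely at his default value~$m = 2n + 1$.

\subsubsection{The model error}

We return to kernel models.
The bounds of Lemma~\ref{lem:bounds} cannot simply be added, because the three parts of~$C$ interact in its inverse.
The following scalar inequalities will show that a loss in one part is never offset by a gain in another.

\begin{lemma}
    \label{lem:scalar}
    Suppose that~$\psi$ is regular, and that either~$\reg$ is the sphere, or~$\reg$ is the ball and~$n \ge 4$.
    Then
    \begin{equation}
        \label{eq:scalar}
        2q_0 + b > b \, (1 + 2p_0/d)^2 \quad \text{and} \quad Nq + b \ge b \, (1 + Np/d)^2.
    \end{equation}
\end{lemma}

\begin{proof}
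    Define
    \begin{equation*}
        O_r(t) = K_r(t) - K_r(-t), \quad P_r(t) = K_r(t) + K_r(-t) - 2K_r(0), \quad S = \sum_{j=1}^n P_r(\theta_j).
    \end{equation*}
    By~\eqref{eq:expansion}, $P_1(1) = d - \sigma^2$ and~$O_1(1) = 2p_0 + d - \sigma^2$.
    By~\eqref{eq:kernel},
    \begin{equation}
        \label{eq:even}
        \begin{aligned}
            P_r(t) &= \int 4 e^{-s(1+r^2)} \sinh^2(srt) \dd\mu(s)\\
                   &= \int e^{-s(1-r)^2} e^{-2sr(1-t)} \big(1 - e^{-2srt}\big)^2 \dd\mu(s).
        \end{aligned}
    \end{equation}
    For~$0 < r \le 1$, the first form shows that~$P_r(t) = \sum_{j \ge 1} \alpha_j t^{2j}$ with~$\alpha_j = \alpha_j(r) > 0$.
    The second shows that~$\sum_j \alpha_j = P_r(1) \le P_1(1) \le d$.
    In particular, $0 \le S \le d$.

    For the stencil~$\Y^\ast$, we have~$M = q\ones\ones^\T + q_0 G + bI$, and also~$z^\T M z = \avg{(\sum_i z_i K_r(\theta^\T u_i))^2}$.
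    We compare these expressions for three vectors~$z$.
    The first has entries~$\pm 1$ at~$\pm e_1$ and zeros elsewhere.
    The second has entries~$1$ at~$\pm e_1$, entries~$-1$ at~$\pm e_2$, and zeros elsewhere.
    The third is~$\ones$.
    This gives
    \begin{equation}
        \label{eq:three}
        \begin{gathered}
            2(2q_0 + b) = \avg{O_r(\theta_1)^2}, \qquad 4b = \avg{(P_r(\theta_1) - P_r(\theta_2))^2},\\
            N(Nq + b) = \avg{(N K_r(0) + S)^2}.
        \end{gathered}
    \end{equation}
    Since~$P_r(t) > 0$ for~$t \ne 0$, the second identity implies
    \begin{equation}
        \label{eq:b}
        2b < \avg{P_r(\theta_1)^2}.
    \end{equation}

    \emph{The first inequality.}
    Let~$0 < r, t \le 1$, and put~$\chi = -\psi'$, $a = 1 + r^2 \le 2$, and~$h = 2rt/a \le 1$.
    Then~$P_r(t)/O_r(t) = (L - 1)/(L + 1)$, where
    \begin{equation*}
        L = L(a,h) = \frac{K_r(t) - K_r(0)}{K_r(0) - K_r(-t)} = \frac{\int_0^h \chi(a(1-x)) \dd x}{\int_0^h \chi(a(1+x)) \dd x}.
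    \end{equation*}
    As~$\chi$ is positive and decreasing, the ratio of the integrands increases with~$x$.
    Hence~$L(a,h) \le L(a,1) = \int_0^1 \chi(ax) \dd x / \int_1^2 \chi(ax) \dd x$.
    The function~$\chi(2x)/\chi(ax)$ is nonincreasing on~$(0,2]$, because its logarithmic derivative is~$(\eta_1(ax) - \eta_1(2x))/x$.
    Comparing it with its value at~$x = 1$, we obtain~$L(a,1) \le L(2,1)$.
    Therefore
    \begin{equation*}
        \frac{P_r(t)}{O_r(t)} \le \frac{P_1(1)}{O_1(1)} = \frac{d - \sigma^2}{2p_0 + d - \sigma^2} \le \frac{d}{2p_0 + d}.
    \end{equation*}
    As~$P_r$ is even and~$O_r$ is odd, the first inequality in~\eqref{eq:scalar} now follows from~\eqref{eq:three} and~\eqref{eq:b}.

    \emph{The second inequality.}
    Let~$\Gamma = n \avg{P_r(\theta_1)^2}$, which exceeds~$Nb$ by~\eqref{eq:b}.
    Since~$K_r(0) \ge r^2 p \ge 0$, the last identity in~\eqref{eq:three} gives
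    \begin{equation*}
        N(Nq + b) \ge N^2 p^2 \langle r^4 \rangle + 2Np \langle r^2 S \rangle + \langle S^2 \rangle.
    \end{equation*}
    It is thus enough to prove that
    \begin{equation}
        \label{eq:enough}
        \langle S^2 \rangle \ge \Gamma, \qquad d \langle r^2 S \rangle \ge \Gamma, \qquad d^2 \langle r^4 \rangle \ge \Gamma.
    \end{equation}
    The first of these holds because~$P_r \ge 0$.
    If~$\reg$ is the sphere, then~$r = 1$ and the other two follow from~$S \le d$.

    Let~$\reg$ be the ball and~$n \ge 4$.
    The moments~$m_j = \langle \theta_1^{2j} \rangle = (\frac12)_j/(\frac n2)_j$ satisfy
    \begin{equation*}
        \frac{m_j}{m_{2j}} = \prod_{i=j}^{2j-1} \Big(1 + \frac{n-1}{2i+1}\Big) \ge 1 + \sum_{i=j}^{2j-1} \frac{3}{2i+1} \ge 2, \quad j \ge 1,
    \end{equation*}
    where the last step uses that the~$j$ denominators have mean~$3j$.
    Let~$\bar P_r = \sum_j \alpha_j m_j$ be the mean of~$P_r(\theta_1)$ over~$\theta$ for fixed~$r$.
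    By the Cauchy--Schwarz inequality, $P_r(t)^2 \le d \sum_j \alpha_j t^{4j}$, so the mean of~$P_r(\theta_1)^2$ over~$\theta$ is at most~$d \bar P_r/2$.
    Consequently,
    \begin{equation*}
        \Gamma \le d \langle S \rangle/2 \le d^2/2.
    \end{equation*}
    As~$\langle r^4 \rangle = n/(n+4) \ge 1/2$, the third inequality in~\eqref{eq:enough} holds.

    It remains to show that~$\langle r^2 S \rangle \ge \langle S \rangle/2$.
    The substitution~$t = 1 - v/r$ shows that~$r^{(n-1)/2} \bar P_r$ is a positive constant times
    \begin{equation*}
        \int_0^r P_r(1 - v/r) \, \big(v (2 - v/r)\big)^{(n-3)/2} \dd v.
    \end{equation*}
    By the second form in~\eqref{eq:even}, the integrand is nondecreasing in~$r \in [v,1]$ for fixed~$v$.
    Hence~$r^{(n-1)/2} \bar P_r$ is nondecreasing.
    Chebyshev's integral inequality for the measure~$r^{(n-1)/2} \dd r$ gives
    \begin{equation*}
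        \frac{\langle r^2 S \rangle}{\langle S \rangle}
        = \frac{\int_0^1 r^{n+1} \bar P_r \dd r}{\int_0^1 r^{n-1} \bar P_r \dd r}
        \ge \frac{\int_0^1 r^{(n+3)/2} \dd r}{\int_0^1 r^{(n-1)/2} \dd r}
        = \frac{n+1}{n+5} \ge \frac{1}{2}. \qedhere
    \end{equation*}
\end{proof}

We can now prove the main result.
It applies in particular to the three families in Proposition~\ref{prop:examples}.

\begin{theorem}
    \label{thm:main}
    Let~$\psi$ be regular at radius~$\Delta$, and let~$\sigma \ge 0$.
    Suppose that either~$\reg = \ball(\Delta)$ and~$n \ge 4$, or~$\reg = \sph(\Delta)$ and~$n \ge 2$.
    Then every stencil~$\Y$ of radius~$\Delta$ satisfies
    \begin{equation*}
        \mathcal{E}_\reg(\Y) \ge \mathcal{E}_\reg(\Y^\ast),
    \end{equation*}
    with equality if and only if~$\Y$ is a cross.
\end{theorem}

\begin{proof}
    By~\eqref{eq:criteria}, we must show that the crosses are the only maximizers of~$\tr(C^{-1} M)$.
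    We follow the splitting~\eqref{eq:split}, adding first the linear part and then the constant part.

    Let~$V = (I + p_0 J)^{1/2}$ and~$W = \sqrt{p_0} \, H^{-1} U V^{-1}$.
    The Woodbury formula gives
    \begin{equation*}
        C_0^{-1} = H^{-1} - WW^\T, \qquad U^\T W = \frac{V - V^{-1}}{\sqrt{p_0}}, \qquad U^\T C_0^{-1} U = \frac{I - V^{-2}}{p_0}.
    \end{equation*}
    Using Lemma~\ref{lem:bounds}(c), and~\eqref{eq:key} with~$Z = U$, we obtain
    \begin{align*}
        \tr(C_0^{-1} M_0)
        &= \tr(H^{-1} M_1) + q_0 \tr(U^\T C_0^{-1} U) - \tr(W^\T M_1 W)\\
        &\le \frac{Nb}{d} + \frac{q_0}{p_0} \tr(I - V^{-2}) - \frac{b}{Np_0} \big(\tr(V - V^{-1})\big)^2.
    \end{align*}
    Let~$v = n/\tr V^{-1} \ge 1$ be the harmonic mean of the eigenvalues of~$V$.
    The inequalities between power means give~$\tr V^{-2} \ge n/v^2$ and~$\tr(V - V^{-1}) \ge n(v - 1/v) \ge 0$.
    Together with Lemma~\ref{lem:bounds}(a), they also give
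    \begin{equation}
        \label{eq:v}
        v^2 \le \frac{\tr V^2}{n} = 1 + \frac{p_0}{n} \tr J \le 1 + \frac{2p_0}{d}.
    \end{equation}
    Hence~$\tr(C_0^{-1} M_0) \le \Theta(v^2)$, where
    \begin{equation*}
        \Theta(x) = \frac{Nb}{d} + \frac{n}{p_0} \Big[ q_0 \Big(1 - \frac{1}{x}\Big) - \frac{b}{2} \Big(x - 2 + \frac{1}{x}\Big) \Big].
    \end{equation*}
    The derivative~$\Theta'(x)$ has the sign of~$2q_0 + b - bx^2$, which is positive on~$[1, 1 + 2p_0/d]$ by Lemma~\ref{lem:scalar}.
    Therefore
    \begin{equation}
        \label{eq:step1}
        \tr(C_0^{-1} M_0) \le \Theta(1 + 2p_0/d).
    \end{equation}
    Unless~$\Y$ is a cross, the last inequality in~\eqref{eq:v} is strict, and so is~\eqref{eq:step1}.

    Next, let~$z = C_0^{-1} \ones$, so that~$\ones^\T z = \xi \in (0, N/d]$.
    The Sherman--Morrison formula gives~$C^{-1} = C_0^{-1} - p zz^\T/(1 + p\xi)$, and Lemma~\ref{lem:bounds}(b) gives~$z^\T M_0 z \ge z^\T M_1 z \ge b\xi^2/N$.
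    Thus
    \begin{equation*}
        \tr(C^{-1} M) - \tr(C_0^{-1} M_0) = \frac{q\xi - p \, z^\T M_0 z}{1 + p\xi} \le \Xi(\xi),
        \quad \text{where} \quad \Xi(x) = \frac{qx - pbx^2/N}{1 + px}.
    \end{equation*}
    The derivative~$\Xi'(x)$ has the sign of~$Nq + b - b(1 + px)^2$, which is nonnegative on~$[0, N/d]$ by Lemma~\ref{lem:scalar}.
    Combining this with~\eqref{eq:step1}, we conclude that
    \begin{equation*}
        \tr(C^{-1} M) \le \Theta(1 + 2p_0/d) + \Xi(N/d) = \frac{Nq + b}{Np + d} + n \, \frac{2q_0 + b}{2p_0 + d} + (n - 1) \frac{b}{d},
    \end{equation*}
    with strict inequality unless~$\Y$ is a cross.

    For a cross, \eqref{eq:cross} shows that~$C^{-1} M$ acts by the three ratios on the right-hand side on the span of~$\ones$, on the range of~$U$, and on the orthogonal complement of both, respectively.
    These spaces have dimensions~$1$, $n$, and~$n - 1$, so the bound is attained.
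\end{proof}

\subsubsection{Remarks and open questions}

Theorem~\ref{thm:main} also bounds methods that choose each boundary point after seeing the earlier values, and that use any model whatsoever.
Indeed, the conditional law of~$f$ given such data is the same as if the final stencil~$\Y$ had been fixed in advance.
The expected integrated squared error is therefore at least the expectation of~$\mathcal{E}_\reg(\Y)$, and hence at least~$\mathcal{E}_\reg(\Y^\ast)$.
Sets with fewer boundary points obey the same bound, since adding a point cannot increase a conditional variance.

Lemma~\ref{lem:bounds}(b) strengthens the energy theorem of~\cite{CK} for the cross-polytope and the kernels~\eqref{eq:kernel}.
With~$\sigma = 0$, it gives~$\sum_{i,j} z_i z_j \psi(\norm{u_i - u_j}^2) \ge \psi(2) + d/N$ for all real weights~$z_i$ that sum to~$1$, whatever their signs.
A cross with equal weights attains this value.

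Several questions are left open.
First, we do not know whether Theorem~\ref{thm:main} holds without regularity, or for the ball in dimensions~$2$ and~$3$.
Proposition~\ref{prop:universal} suggests that it may hold for all kernels.

Second, our results on kernel models compare sets with a common sampling radius.
The best radius cannot be universal.
For example, the right-hand side of~\eqref{eq:gradient} tends to~$0$ as~$\Delta \to 0$ if~$\sigma = 0$, whereas it tends to the prior value~$-2n\psi'(0)$ if~$\sigma > 0$.
It is natural to ask for which kernels a cross of suitable radius is optimal among all sets of~$2n + 1$ points that contain the origin.

Third, one may replace the mean of~$\err_\Y$ over the trust region with its maximum.
That criterion is not a trace, and our argument does not apply to it.

\section{Conclusion}
\label{sec:conclusion}

Ragonneau and Zhang~\cite{RZ} showed that Powell's default set has the best possible constant of well-poisedness.
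We have shown that it also gives the most accurate models once the sampling radius is fixed.
For regular kernels and~$n \ge 4$, it is the unique stencil, up to rotation, that minimizes the mean squared error over the trust region.
For all completely monotone kernels, it maximizes the interpolation determinant and minimizes the gradient error whenever the latter is defined.

In practice, the smoothness of the objective and the level of noise are seldom known when the first points are sampled.
Under the assumptions above, this knowledge affects only the choice of the radius, and the best directions are the same in every case.

\end{document}
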